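# WORST-CASE FLUCTUATIONS OF THE HALPERN–BREGMAN METHOD FOR COMMON SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern's iteration with Bregman resolvents converges strongly to a common zero of $N$ maximal monotone operators whenever one exists. We ask whether, for bounded data, the number of its $\varepsilon$-fluctuations can be bounded independently of the operators. Let the anchor weights be $(n+m)^{-\theta}$, where $m>0$ and $0<\theta\le1$, and suppose that $\ell_p$ is finitely representable in the space for some $p\ne2$. For every Legendre function satisfying the standard hypotheses, we prove that such bounds exist if and only if $N=1$ and $\theta<1$. In all other cases the first $n$ iterates can fluctuate at least $cn^{1-\theta/2}$ times, and this order is exact for $\|\cdot\|^p/p$ on $L^p$. In the same setting, the $O(1/n)$ residual bound of the proximal point method with anchor weights $1/(n+1)$ fails: the residual can be at least $c/\sqrt n$.

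**Key Words and Phrases:** Bregman distance, Halpern iteration, maximal monotone operator, generalized mixed equilibrium problem, fluctuation bound, finite representability.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 46B07, 65K15.

## 1. Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$, and let $A_1,\dots,A_N:E\to2^{E^*}$ be maximal monotone. The *common zero problem* asks for a point of
$$\Omega:=A_1^{-1}(0)\cap\dots\cap A_N^{-1}(0).$$
It includes convex feasibility problems and systems of monotone variational inequalities and equilibrium problems.

For a nonexpansive mapping $T$ of a Hilbert space, Halpern [8] introduced the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n.$$
Lions [15] proved strong convergence for slowly varying weights such as $n^{-\theta}$, $0<\theta<1$, and Wittmann [25] covered the weights $1/(n+1)$.

In Banach spaces one works with the Bregman distance of a function $f:E\to\mathbb R$. The standard hypothesis, **assumed throughout this paper**, is:

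**(H)** $f$ is a strongly coercive Legendre function, and on bounded sets it is bounded, uniformly Fréchet differentiable and totally convex.

Suantai, Cho and Cholamjiak [24] extended Halpern's method to this setting. Ogbuisi and Mewomo [19] proposed a version which treats fixed point, equilibrium and zero point problems together. When only the monotone operators are present and the step sizes are one, their result reads as follows.

**Theorem 1.1.** ([19]) *Let $\Omega\neq\emptyset$, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For $u,x_1\in E$, the sequence*
$$x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(Res^f_{A_N}\circ\dots\circ Res^f_{A_1}x_n)\big)\tag{1.1}$$
*converges strongly to the Bregman projection of $u$ onto $\Omega$.*

No rate of convergence holds for all operators, since multiplying them by a small constant can slow the iteration arbitrarily. A natural substitute is a uniform bound on the number of times the sequence moves by $\varepsilon$. Such bounds hold for linear ergodic averages, by Jones, Ostrovskii and Rosenblatt [9] in Hilbert spaces and, for suitable operators, by Avigad and Rute [1] in uniformly convex spaces.

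For nonlinear Halpern iterations, Kohlenbach [11] obtained rates of metastability; see also [5]. Pischke and Kohlenbach [20] obtained such rates in the Bregman setting, and theirs is the work closest to ours. Metastability is weaker than a fluctuation bound [12]. To our knowledge, it was not known whether (1.1) has the stronger property.

We answer this question for $\alpha_n=(n+m)^{-\theta}$ and **every** $f$ satisfying (H), provided that $\ell_p$ is finitely representable in $E$ for some $p\neq2$. This covers infinite-dimensional Lebesgue, Sobolev and Schatten spaces of exponent different from $2$. For data in a large ball and small $\varepsilon$, the worst-case number of $\varepsilon$-fluctuations among $n$ iterates is as follows.

| | $0<\theta<1$ | $\theta=1$ |
|---|---|---|
| $N=1$ | bounded | at least $c\sqrt n$ |
| $N\ge2$ | at least $cn^{1-\theta/2}$ | at least $c\sqrt n$ |

The lower bounds are matched for $f=\|\cdot\|^p/p$ on $L^p$. Thus a common solution of two problems behaves differently from a solution of one, and no choice of $f$ removes the difference. The construction also shows that the acceleration produced by the weights $1/(n+1)$ in Hilbert space [10, 14] is lost (Theorem 4.2).

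The proof uses the Bregman geometry of $L^p$ to build sequences satisfying the monotonicity inequalities with a margin. This margin pays for setting a plane rotation in motion. Plane rotations are the known worst case for the unanchored Hilbert space method [7]. A Ramsey theorem then transfers the example to an arbitrary $f$.

## 2. Preliminaries

**Definition 2.1.** The *Bregman distance* of $f$ is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

It satisfies
$$D_f(w,x)-D_f(w,y)-D_f(y,x)=\langle\nabla f(x)-\nabla f(y),y-w\rangle\tag{2.1}$$
and, for $0\le\alpha\le1$,
$$D_f\big(w,\nabla f^*(\alpha\nabla f(x)+(1-\alpha)\nabla f(y))\big)\le\alpha D_f(w,x)+(1-\alpha)D_f(w,y).\tag{2.2}$$

We use the following standard consequences of (H); see [4, 21, 26].

- The function $f$ is Lipschitz and uniformly convex on bounded sets. In particular, on a bounded set, $D_f(y,x)$ is bounded away from zero when $\|x-y\|$ is.
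- The mappings $\nabla f$ and $\nabla f^*$ are mutually inverse, and both are bounded and uniformly continuous on bounded sets.
- Bounds on $\|z\|$ and $D_f(z,x)$ give a bound on $\|x\|$.

**Lemma 2.2.** ([2, 22]) *If $A$ is maximal monotone, then $Res^f_A=(\nabla f+A)^{-1}\circ\nabla f$ is single-valued and defined on all of $E$. If $0\in Az$, then*
$$D_f(z,Res^f_Ax)+D_f(Res^f_Ax,x)\le D_f(z,x).$$

**Definition 2.3.** The *number of $\varepsilon$-fluctuations* of $x_1,\dots,x_n$ is the largest $k$ for which there are indices $i_1<j_1\le i_2<\dots\le i_k<j_k\le n$ with $\|x_{i_l}-x_{j_l}\|\ge\varepsilon$ for all $l$. We denote by $W_N(n;r,\varepsilon)$ its supremum over all sequences (1.1) such that $u$, $x_1$ and some $z\in\Omega$ have norm at most $r$. Here $E$, $f$ and $\{\alpha_n\}$ are fixed.

By (2.2) and Lemma 2.2, $D_f(z,x_n)\le\max\{D_f(z,u),D_f(z,x_1)\}$. Hence all these sequences, together with the intermediate resolvent values, lie in a ball depending only on $f$ and $r$.

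We consider weights satisfying

**(P)** $1>\alpha_1>\alpha_2>\cdots$, $\alpha_n\to0$, and $\Delta_n:=1/\alpha_{n+1}-1/\alpha_n$ is bounded.

This implies $\sum\alpha_n=\infty$. Lions' slow variation condition is $\Delta_n\to0$. We put $\beta_1=1$ and $\beta_n=\alpha_{n-1}$ for $n\ge2$.

From now on $1<p<\infty$. On an $L^p$ space we write $Jx=|x|^{p-1}\operatorname{sgn}x$ for the gradient of $\|x\|^p/p$. The space $\ell_p$ is *finitely representable* in $E$ if for all $M$ and $\eta>0$ there is a linear map $S:\ell_p^M\to E$ with $\|x\|\le\|Sx\|\le(1+\eta)\|x\|$. Recall that finite-dimensional subspaces of $L^p$ embed in $\ell_p^M$ with distortion tending to one as $M\to\infty$, and that $L^p[0,1]$ contains every Euclidean space isometrically [3].

**Lemma 2.4.** (Odell, Rosenthal and Schlumprecht [18]; Matoušek and Rödl [16]; see also [6]) *Given $j,q\in\mathbb N$ and $\eta>0$, there is $M$ with the following property. Whenever the unit sphere of $\ell_p^M$ is divided into $q$ sets, the $\eta$-neighbourhood of one of them contains the unit sphere of a subspace isometric to $\ell_p^j$.*

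We now prove three lemmas. The first reduces our problem to radial functions on $L^p$.

**Lemma 2.5.** *Let $\ell_p$ be finitely representable in $E$. There is an increasing bijection $\omega$ of $[0,\infty)$ such that every finite-dimensional subspace $X$ of an $L^p$ space admits linear maps $T_j:X\to E$ with*
$$\|T_jx\|\to\|x\|,\qquad\langle\nabla f(T_jx),T_jy\rangle\to\omega(\|x\|)\|x\|^{1-p}\langle Jx,y\rangle$$
*for all $x,y\in X$, $x\ne0$.*

*Proof.* Fix $j$. The functions $t\mapsto f(tw)$ on $[0,j]$, for $\|w\|\le2$, are uniformly bounded and uniformly Lipschitz. Divide them into finitely many classes, say $q$, of diameter at most $1/(3j)$ in the supremum norm. Choose $\eta$ so that moving $w$ by at most $2\eta$ changes the function by at most $1/(3j)$.

Take $M$ from Lemma 2.4 and an embedding $S:\ell_p^M\to E$ with constant $1+1/j$. Divide the unit sphere according to the class of $Sx$. Restricting $S$ to the resulting subspace gives $S_j:\ell_p^j\to E$ with
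$$|f(S_jx)-\Phi_j(\|x\|)|\le1/j\quad(\|x\|\le j),\qquad\text{where }\Phi_j(t):=f(tS_je_1).$$
Along a subsequence, $\Phi_j\to\Phi$ locally uniformly.

Given $X$, let $T_j$ be the composition of $S_j$ with an almost isometric embedding of $X$ in $\ell_p^j$. Then $\|T_jx\|\to\|x\|$ and $f(T_jx)\to\Phi(\|x\|)$. The derivatives of $f\circ T_j$ are bounded and equicontinuous on bounded subsets of $X$. By the Arzelà–Ascoli theorem, $\Phi(\|\cdot\|)$ is $C^1$ and the derivatives converge to its derivative.

When $X$ is a line, this shows that $\Phi(|t|)$ is $C^1$. It inherits strong coercivity and uniform convexity on bounded sets from $f$. Hence $\omega=\Phi'$ has the required properties. ∎

The next two lemmas supply the margin. Let $p\ne2$ and $\varphi(t)=t^{p-1}$ for $t>0$. Put $(a,b)=(1,2)$ if $p<2$ and $(a,b)=(2,1)$ if $p>2$. In both cases $\varphi''\neq0$, and $\varphi'$ decreases as $t$ moves from $a$ to $b$.

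**Lemma 2.6.** *Let $p\neq2$. There are $c_0,C_0,R_0>0$ such that for every large integer $\nu$ there exist $g_0,\dots,g_\nu\in\ell_p$ of norm $R_0$ with the following properties. Put $h_n=Jg_{n-1}-Jg_n$. Then*
$$\langle h_n-h_k,g_n-g_k\rangle\ge\frac{c_0}\nu-\frac{C_0(n-k)}{\nu^2}\qquad(1\le k<n\le\nu).\tag{2.3}$$
*Moreover, $|\langle h_n,g_j\rangle|$, $|\langle Jg_j,g_n-g_{n-1}\rangle|$ and $\|g_n-g_{n-1}\|^p$ are at most $C_0/\nu$ for all $j,n$.*

*Proof.* We use a front travelling through the coordinates. Take a smooth function $\Gamma$ equal to $a$ on $(-\infty,0]$ and to $b$ on $[1,\infty)$, with $\Gamma'\ne0$ on $(0,1)$. For a large integer $L$ and $i\in\mathbb Z$, put
$$\gamma_i=\Gamma(i/L),\qquad e_i=\gamma_i-\gamma_{i-1},\qquad d_i=\varphi(\gamma_i)-\varphi(\gamma_{i-1}).$$
The increments vanish unless $1\le i\le L$. We claim that $L$ can be chosen so that
$$S(l):=\sum_i(d_i-d_{i+l})(\gamma_{i+l}-\gamma_i)\ge c_0>0\qquad\text{for all }l\ge1.\tag{2.4}$$

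Let $H(q)=\sum_id_ie_{i+q}$ and $Z(q)=H(q)-H(-q)$. Expanding $\gamma_{i+l}-\gamma_i$ into increments gives
$$\begin{aligned}S(l)&=\sum_{q=1}^lH(q)-\sum_{q=0}^{l-1}H(-q)\\&=\sum_{q=1}^{l-1}Z(q)+\frac12Z(l)-\frac12\sum_i(d_{i+l}-d_i)(e_{i+l}-e_i).\end{aligned}\tag{2.5}$$

For $1\le i\le L$, the quotient $\lambda_i=d_i/e_i$ is the mean of $\varphi'$ between $\gamma_{i-1}$ and $\gamma_i$, so it decreases with $i$. The nonzero $e_i$ have one sign. Therefore
$$Z(q)=\sum_{i=1}^{L-q}e_ie_{i+q}(\lambda_i-\lambda_{i+q})\ge0\qquad(q\ge1).$$
If $q\le L/4$ and $L/4\le i\le L/2$, then $e_ie_{i+q}\ge c/L^2$ and $\lambda_i-\lambda_{i+q}\ge cq/L$. Thus $Z(q)\ge cq/L^2$ for $q\le L/4$, and the $Z$-terms in (2.5) total at least $c\min(l,L)^2/L^2$.

The last sum in (2.5) has at most $2L$ nonzero terms. By smoothness, each factor in it has modulus at most $C\min(l,L)/L^2$. So that sum is at most $C\min(l,L)^2/L^3$. These constants do not depend on $L$, and a large fixed $L$ gives (2.4).

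For $\nu>L$, let $g_n$ have the coordinates $\nu^{-1/p}\gamma_{n-i}$, $-L\le i\le\nu$, and one further coordinate $w_n>0$ chosen so that $\|g_n\|^p=R_0^p:=2^{p+1}+1$. Then $1\le w_n\le R_0$ and $|w_n-w_{n-1}|\le C/\nu$.

The first group of coordinates contributes exactly $S(n-k)/\nu$ to the left side of (2.3). The last coordinate contributes at least $-C(n-k)/\nu^2$. The remaining estimates hold because only $L$ coordinates of the first group change in one step. ∎

**Lemma 2.7.** *Let $p\ne2$. There are $c_0,C_0,R_0>0$ such that for every $\delta\in(0,1]$ there exist $g_n,g_n'$ $(n\ge0)$ of norm $R_0$ in an $L^p$ space with the following properties. Put $h_n=Jg'_{n-1}-Jg_n$ and $h_n'=Jg_n-Jg_n'$. Then*
$$\langle h_n-h_k,g_n-g_k\rangle\ge c_0\delta,\qquad\langle h'_n-h'_k,g'_n-g'_k\rangle\ge c_0\delta\qquad(1\le k<n).\tag{2.6}$$
*Moreover, if $x,y,w$ are any of the vectors $g_n,g_n'$, then $|\langle Jx-Jy,w\rangle|$, $|\langle Jw,x-y\rangle|$ and $\|x-y\|^p$ are at most $C_0\delta$.*

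*Proof.* Fix $\lambda$ with $1<\lambda<\varphi'(a)/\varphi'(b)$, and put
$$P(\tau)=a+\tau,\qquad Q(\tau)=b+\lambda\tau,\qquad\chi=\varphi\circ P-\varphi\circ Q.$$
On a small interval $[-\tau_0,\tau_0]$ we have $P,Q>0$ and $\chi'\ge c>0$.

Let $\vartheta$ and $\xi$ be independent random variables, uniform on $[0,2\pi]$ and $[0,1]$ respectively. For a small $\kappa>0$, put $\psi_n=\vartheta+\kappa n\xi$ and $\tau_n=\tau_0\cos\psi_n$. On two disjoint copies of the probability space, define
$$g_n=\delta^{1/p}\big(P(\tau_n),Q(\tau_n)\big),\qquad g_n'=\delta^{1/p}\big(Q(\tau_n),P(\tau_n)\big).$$
All these vectors have the same norm, and they satisfy the last assertion of the lemma. Appending one common coordinate makes their norm a constant $R_0$ independent of $\delta$, and affects none of the estimates.

For $k<n$, let
$$I=\mathbb E|e^{i\psi_n}-e^{i\psi_k}|^2=2-2\,\frac{\sin\kappa(n-k)}{\kappa(n-k)}.$$
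Since $\mathbb E(\tau_n-\tau_k)^2=\tau_0^2I/2$, we have
$$\begin{aligned}\langle h_n'-h_k',g_n'-g_k'\rangle&=-\langle h_n'-h_k',g_n-g_k\rangle\\&=\delta(\lambda-1)\,\mathbb E\big[(\chi(\tau_n)-\chi(\tau_k))(\tau_n-\tau_k)\big]\ge c\delta I.\end{aligned}$$

Next, $h_n=-h_n'+(Jg'_{n-1}-Jg'_n)$. On each copy, the term in parentheses has the form $\delta^{1-1/p}\big(G(\psi_n-\kappa\xi)-G(\psi_n)\big)$, where $G$ is a fixed smooth $2\pi$-periodic function. The function $G(\cdot-\kappa\xi)-G(\cdot)$ is $C\kappa$-Lipschitz on the circle. Hence
$$\langle h_n-h_k,g_n-g_k\rangle\ge(c-C\kappa)\delta I.$$
Fix $\kappa<c/C$. Then $I$ is bounded away from zero for $n-k\ge1$, which proves (2.6). ∎

## 3. Main results

**Theorem 3.1.** *Suppose that $\ell_p$ is finitely representable in $E$ for some $p\ne2$, that $f$ satisfies (H), and that $\{\alpha_n\}$ satisfies (P). Assume one of the following:*

*(I) $N=1$ and $\inf_n\Delta_n>0$;*

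*(II) $N\ge2$.*

*Let $M_n=\#\{k\le n:\alpha_k\le2\alpha_n\}$. Then there are $r,\varepsilon,c,c'>0$ such that, for all large $n$,*
$$W_N(n;r,\varepsilon)\ge cM_n\sqrt{\alpha_n}\ge c'/\sqrt{\alpha_n}.$$
*The examples giving this bound have $x_1=u$.*

The weights $(n+m)^{-\theta}$ with $m>0$ and $0<\theta\le1$ satisfy (P), and so do the weights $1/\log(n+2)$. The weights $1/(n+6)$ suggested in [19] have $\Delta_n=1$.

*Proof.* Fix a large integer $\nu$ and put $\delta=\beta_\nu$. We prescribe $\nu$ steps of an orbit and check that monotone operators can produce them.

The construction has parameters $\rho\in(0,1/4]$ and $\Lambda>0$, chosen below independently of $\nu$. In Steps 1–3, the constants $c,c_1,C$ depend only on $p$ and $\{\alpha_n\}$.

**Step 1. The margin.** In case (I), $\delta$ is comparable to $1/\nu$. Take $g_n$ from Lemma 2.6, and put $g_n'=g_n$ and $B=0$. In case (II), take $g_n,g_n'$ from Lemma 2.7 and put $B=C_0+1$.

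For $1\le k<n\le\nu$, write
$$t=\frac{\beta_k}{\beta_n}-1,\qquad\sigma=\begin{cases}\beta_k(n-k)&\text{in case (I)},\\ \beta_k&\text{in case (II)}.\end{cases}$$
In both cases the lemmas give
$$\langle h_n-h_k,g_n-g_k\rangle\ge\delta(c_1-C\sigma),\qquad\beta_k|\langle Jg_j',g_n-g_k\rangle|\le C\delta\sigma.\tag{3.1}$$
They also give $|\langle h_n,g_j\rangle|\le C\delta$ for all $n,j$. Furthermore,
$$\sigma\le C(1+t),\qquad\text{and }\sigma\to0\text{ as }t\to0,\text{ uniformly in }k,n.\tag{3.2}$$
In case (I), this follows from $t=\beta_k(1/\beta_n-1/\beta_k)\ge c\sigma$. In case (II), only finitely many $\beta_k$ exceed a given positive number, and $t\ge\beta_k/\beta_{k+1}-1>0$.

**Step 2. The orbit in $L^p$.** Regard the Euclidean space $V=\mathbb R\times\mathbb C\times\mathbb R$ as a subspace of $L^p[0,1]$. Differentiating the norm shows that $\langle Jv,w\rangle=v\cdot w$ for $v,w\in V$ with $|v|=1$.

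Take $\nu$ so large that $(B+1)\delta\le\rho$. Put $s_n=\rho\delta/\beta_n$ for $1\le n\le\nu$, and $s_0=s_1$. By (P),
$$0<s_n\le\rho,\qquad0\le s_n-s_{n-1}\le C\delta.$$
Define
$$v_n=(s_n,\ s_ne^{in\sqrt\delta},\ *),\qquad v_n'=(s_n+B\delta,\ s_ne^{in\sqrt\delta},\ *),$$
where $*$ is the positive number that makes the vector a unit vector.

Let $K$ be the skew operator $K(s,w,s')=(0,iw,0)$. Since $|e^{-i\sqrt\delta}-1+i\sqrt\delta|\le\delta$, we have
$$v'_{n-1}-v_n=-\sqrt\delta\,Kv_n+b_n,\qquad|b_n|\le C\delta,\qquad|v_n-v_n'|\le C\delta.\tag{3.3}$$

In the $\ell_p$-sum of the two $L^p$ spaces, put
$$Y_n=g_n\oplus v_n,\qquad Y_n'=g_n'\oplus v_n',\qquad e=0\oplus(1,0,0).$$
All the $Y_n$ and $Y_n'$ have norm $R=(R_0^p+1)^{1/p}$. For $1\le n\le\nu$, define
$$a_n=-\beta_n\Lambda Je-\beta_nJY'_{n-1}+(JY'_{n-1}-JY_n),\qquad a_n'=JY_n-JY_n'.\tag{3.4}$$

**Step 3. Strict monotonicity.** For $k<n$, we estimate the contributions of the three terms of (3.4) to $\langle a_n-a_k,Y_n-Y_k\rangle$.

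The first term contributes
$$\Lambda(\beta_k-\beta_n)(s_n-s_k)=\Lambda\rho\delta\,\frac{t^2}{1+t}.$$

For the second term, note that the unit vectors $v_j,v_j'$ with $j\le n$ lie within $C(s_n+B\delta)$ of $(0,0,1)$. Also $\beta_ks_n^2\le\rho^2\delta(1+t)$. Therefore, for $j\le n$,
$$\beta_k|v_j'\cdot(v_n-v_k)|=\frac{\beta_k}2\Big||v_j'-v_k|^2-|v_j'-v_n|^2\Big|\le C\rho\delta(1+t).$$
Together with (3.1) and $\beta_n\le\beta_k$, this bounds the modulus of the second contribution by $C\delta(\sigma+\rho(1+t))$.

By (3.3) and the skewness of $K$, the third term contributes
$$\langle h_n-h_k,g_n-g_k\rangle+(b_n-b_k)\cdot(v_n-v_k)\ge\delta(c_1-C\sigma-C\rho).$$

Altogether,
$$\langle a_n-a_k,Y_n-Y_k\rangle\ge\delta\Big(c_1-C\sigma-C\rho(1+t)+\Lambda\rho\frac{t^2}{1+t}\Big).\tag{3.5}$$
Since $Kv_n$ is orthogonal to both $v_n$ and $(1,0,0)$, we also have
$$\langle a_n,Y_n-e\rangle\ge\beta_n\Lambda(1-s_n)-C\beta_n-C\delta\ge\beta_n(\Lambda/2-C).\tag{3.6}$$
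In case (II), Lemma 2.7 and (3.3) give in addition
$$\langle a_n'-a_k',Y_n'-Y_k'\rangle\ge\delta(c_0-C\rho),\tag{3.7}$$
$$\langle a_n',Y_n'-e\rangle=\langle h_n',g_n'\rangle-\tfrac12|v_n-v_n'|^2+B\delta\ge\delta-C\delta^2.\tag{3.8}$$

Now choose the parameters. By (3.2), there is $t_0\in(0,1]$ such that $C\sigma\le c_1/4$ in (3.5) whenever $t\le t_0$. Choose $\rho$ so small that the right side of (3.7) is positive and the right side of (3.5) is positive for $t\le t_0$.

For $t\ge t_0$, the negative terms in the bracket of (3.5) total at most $C(1+t)$, while its last term is at least $\Lambda\rho t_0^2(1+t)/4$. A large $\Lambda$ therefore makes the right sides of (3.5) and (3.6) positive in all cases. The right side of (3.8) is positive for large $\nu$.

**Step 4. Transfer to $E$.** Let $\omega$ be given by Lemma 2.5. Put $\mu=\omega(R)R^{1-p}$, and define $\lambda$ by $\omega(\lambda)=\mu\Lambda$. These numbers do not depend on $\nu$.

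Apply Lemma 2.5 to the span $X$ of $e$ and the vectors $Y_n,Y_n'$, $0\le n\le\nu$. With $T=T_j$, put
$$z=Te,\qquad u=-\lambda z,\qquad y_n=TY_n,\qquad y_n'=TY_n',$$
$$\hat a_n=\beta_n\nabla f(u)+(1-\beta_n)\nabla f(y_{n-1}')-\nabla f(y_n),\qquad\hat a_n'=\nabla f(y_n)-\nabla f(y_n').$$
For each $w\in X$, as $j\to\infty$,
$$\langle\hat a_n,Tw\rangle\to\mu\langle a_n,w\rangle,\qquad\langle\hat a'_n,Tw\rangle\to\mu\langle a'_n,w\rangle.\tag{3.9}$$
Fix $j$ so large that the finitely many strict inequalities of Step 3 persist, and that $\frac12\|w\|\le\|Tw\|\le2\|w\|$ on $X$.

The set $\{(y_n,\hat a_n):1\le n\le\nu\}\cup\{(z,0)\}$ is now strictly monotone. Extend it to a maximal monotone operator $A_1$. In case (II), extend $\{(y'_n,\hat a'_n):1\le n\le\nu\}\cup\{(z,0)\}$ to a maximal monotone $A_2$, and put $A_i=0$ for $i\ge3$. Then $z\in\Omega$, and $\|u\|,\|z\|\le r:=2\max(1,\lambda)$.

Start (1.1) at $x_1=u$. Since $\beta_1=1$ and resolvents are single-valued, induction gives, for $n\le\nu$,
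$$\nabla f(x_n)=\nabla f(y_n)+\hat a_n,\qquad Res^f_{A_1}x_n=y_n,\qquad Res^f_{A_N}\circ\dots\circ Res^f_{A_1}x_n=y_n'.$$

**Step 5. Counting.** Let $I_\nu=\{n\le\nu:\beta_n\le2\delta\}$. By (P), this is an interval of at least $c/\delta$ integers.

On $I_\nu$ we have $\|y_n-y'_{n-1}\|\le C(\delta^{1/p}+\sqrt\delta)$. Uniform continuity of $\nabla f$ and $\nabla f^*$ shows that $\|\hat a_n\|\to0$ and $\|x_n-y_n\|\to0$, uniformly on $I_\nu$, as $\nu\to\infty$.

Also $s_n\ge\rho/2$ on $I_\nu$. Let $q=\lceil2/\sqrt\delta\rceil$, so that the angle $q\sqrt\delta$ lies in $[2,3]$ and is obtuse. If $n,n+q\in I_\nu$, then $|v_{n+q}-v_n|\ge\rho/2$. Hence $\|x_{n+q}-x_n\|\ge\varepsilon:=\rho/8$ when $\nu$ is large.

Thus $x_1,\dots,x_\nu$ have at least $\lfloor(|I_\nu|-1)/q\rfloor$ fluctuations of size $\varepsilon$. Take $\nu=n+1$, so that $\delta=\alpha_n$ and $|I_\nu|=M_n$. Discarding the last iterate loses at most one fluctuation, and the theorem follows. ∎

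For one operator and slowly varying weights the situation is reversed. The next proof adapts the classical comparison with a resolvent curve [8, 11, 15].

**Theorem 3.2.** *Let $f$ satisfy (H), and let $\{\alpha_n\}$ satisfy (P) with $\Delta_n\to0$. Then $\sup_nW_1(n;r,\varepsilon)<\infty$ for all $r,\varepsilon>0$.*

*Proof.* Write $A=A_1$, $\zeta=\nabla f(u)$, $y_n=Res_A^fx_n$ and $\eta_n=\nabla f(y_n)$. Let $w_n=Res^f_{A/\beta_n}u$ and $\pi_n=\nabla f(w_n)$, so that $\beta_n(\zeta-\pi_n)\in Aw_n$. By Lemma 2.2, all these vectors are bounded in terms of $f$ and $r$, and $D_f(w_n,u)\le D_f(z,u)$.

For $k<n$, monotonicity gives
$$(\beta_k-\beta_n)\langle\zeta-\pi_k,w_k-w_n\rangle\ge\beta_n\langle\pi_n-\pi_k,w_n-w_k\rangle\ge0.$$
By (2.1), $D_f(w_n,w_k)\le D_f(w_n,u)-D_f(w_k,u)$. Summing over successive fluctuations bounds the number of $\varepsilon/3$-fluctuations of $\{w_n\}$ in terms of $f$, $r$ and $\varepsilon$. It remains to show that $\|x_{n+1}-w_n\|\to0$ uniformly in the data.

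For $2\le j\le n$, we have $\beta_j\zeta+(1-\beta_j)\eta_{j-1}-\eta_j\in Ay_j$. Monotonicity gives
$$0\le\big\langle(\beta_j-\beta_n)(\zeta-\pi_n)+\beta_j(\pi_n-\eta_j)+(1-\beta_j)(\eta_{j-1}-\eta_j),\ y_j-w_n\big\rangle.$$
Using (2.1) and $\langle\pi_n-\eta_j,y_j-w_n\rangle\le-D_f(w_n,y_j)$, we obtain
$$D_f(w_n,y_j)\le(1-\beta_j)D_f(w_n,y_{j-1})+C\beta_j(1-\beta_n/\beta_j),$$
where $C$ depends only on $f$ and $r$. Iterating over $k<j\le n$ yields
$$D_f(w_n,y_n)\le C(1-\beta_n)^{n-k}+C\beta_n(1/\beta_n-1/\beta_k).$$

Fix $\tau>0$ and take $k=n-\lceil\tau/\beta_n\rceil$. Since $\Delta_n\to0$, we have $n\beta_n\to\infty$, and so $k\to\infty$. The right side is at most
$$Ce^{-\tau}+C(\tau+1)\sup_{j\ge k-1}\Delta_j.$$
Letting $n\to\infty$ and then $\tau\to\infty$ shows that $\|w_n-y_n\|\to0$ uniformly in the data. Finally, $\|\nabla f(x_{n+1})-\eta_n\|\le C\alpha_n$, so $\|x_{n+1}-y_n\|\to0$ uniformly as well. ∎

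**Theorem 3.3.** *Let $E$ be an $L^p$ space, $f=\|\cdot\|^p/p$, and $\alpha_n=(n+m)^{-\theta}$ with $m>0$ and $0<\theta\le1$. For all $N,r,\varepsilon$ there is $C$ such that $W_N(n;r,\varepsilon)\le Cn^{1-\theta/2}$ for all $n$.*

*Proof.* Let $Ux=|x|^{p/2}\operatorname{sgn}x\in L^2$ be the Mazur map. Its inverse is uniformly continuous on bounded sets [3]. For real $s,t$,
$$\frac{|s|^p-|t|^p}p-|t|^{p-1}(\operatorname{sgn}t)(s-t)\ge c(Us-Ut)^2.$$
Indeed, both sides are homogeneous of degree $p$, and on the unit circle both vanish only where $s=t$, to exactly second order. Integration gives $D_f(y,x)\ge c\|Uy-Ux\|_2^2$.

Put $y_n^0=x_n$ and $y_n^i=Res^f_{A_i}y_n^{i-1}$. By Lemma 2.2 and (2.2),
$$\sum_{i=1}^ND_f(y_n^i,y_n^{i-1})+D_f(y_n^N,x_{n+1})\le D_f(z,x_n)-D_f(z,x_{n+1})+C\alpha_n.$$
Hence
$$\sum_{2^j\le n<2^{j+1}}\|Ux_{n+1}-Ux_n\|_2^2\le C2^{j(1-\theta)}.$$
Applying the Cauchy–Schwarz inequality to each dyadic block, we get $\sum_{k\le n}\|Ux_{k+1}-Ux_k\|_2\le Cn^{1-\theta/2}$. Each $\varepsilon$-fluctuation contributes at least a fixed positive amount to this sum. ∎

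**Corollary 3.4.** *Suppose that $\ell_p$ is finitely representable in $E$ for some $p\ne2$ and that $f$ satisfies (H). Let $\alpha_n=(n+m)^{-\theta}$ with $m>0$ and $0<\theta\le1$.*

*(i) We have $\sup_nW_N(n;r,\varepsilon)<\infty$ for all $r,\varepsilon>0$ if and only if $N=1$ and $\theta<1$.*

*(ii) In every other case, if $r$ is large and $\varepsilon$ is small, then $W_N(n;r,\varepsilon)\ge cn^{1-\theta/2}$ for all large $n$.*

*(iii) If $E$ is an infinite-dimensional $L^p$ space and $f=\|\cdot\|^p/p$, the order in (ii) is exact.*

*Proof.* Here $M_n\ge cn$. Also $\Delta_n\to0$ if $\theta<1$, and $\Delta_n=1$ if $\theta=1$. Apply Theorems 3.1–3.3. ∎

**Remark 3.5.** Some hypothesis on $E$ is necessary. For $f=\frac12\|\cdot\|^2$ on a Hilbert space, resolvents are nonexpansive, so
$$\|x_{n+1}-x_n\|\le(1-\alpha_n)\|x_n-x_{n-1}\|+C(\alpha_{n-1}-\alpha_n).$$
For the weights of Corollary 3.4, this crude estimate already gives $W_N(n;r,\varepsilon)=O(\log^2n)$.

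By the Maurey–Pisier theorem [17], our hypothesis holds unless $E$ has type $2-\eta$ and cotype $2+\eta$ for every small $\eta>0$. We prove no lower bound for those remaining spaces, which include the finite-dimensional ones. Our examples depend on $n$, as they must by Theorem 1.1.

## 4. Applications

### 4.1. Generalized mixed equilibrium problems

Let $C\subset E$ be nonempty, closed and convex. Let $\Theta:C\times C\to\mathbb R$ vanish on the diagonal and satisfy $\Theta(x,y)+\Theta(y,x)\le0$. Assume that it is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$. Let $B:E\to E^*$ be continuous and monotone, and let $\psi:C\to\mathbb R$ be convex and lower semicontinuous. Put
$$G(x,y)=\Theta(x,y)+\langle Bx,y-x\rangle+\psi(y)-\psi(x).$$
The generalized mixed equilibrium problem asks for $x\in C$ with $G(x,\cdot)\ge0$ on $C$. Its resolvent $Res^f_G$ sends $x\in E$ to the point $y\in C$ satisfying
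$$G(y,w)+\langle\nabla f(y)-\nabla f(x),w-y\rangle\ge0\qquad(w\in C).$$
By [23], this point exists and is unique, and the fixed points of $Res_G^f$ are the solutions of the problem.

**Theorem 4.1.** *Theorems 3.1–3.3 and Corollary 3.4 remain true, under their respective hypotheses, when the resolvents in (1.1) are those of $N$ generalized mixed equilibrium problems and $\Omega$ is their common solution set. The lower bounds already hold for variational inequalities with Lipschitz monotone mappings, where the feasible set and the Lipschitz constants may depend on $n$.*

*Proof.* Since $G$ is monotone, the pairs $\big(Res_G^fx,\ \nabla f(x)-\nabla f(Res_G^fx)\big)$, $x\in E$, form a monotone set. Any maximal monotone extension has resolvent $Res_G^f$. This gives the upper bounds.

For the lower bounds, let $C=T(X)$ in Step 4 of the proof of Theorem 3.1. Identify this finite-dimensional space with its dual by an inner product. The finite set of pairs $(y_n,\hat a_n|_C)$ and $(z,0)$ is strictly monotone. So there is $\kappa>0$ such that any two of its members $(y,a)$ and $(\tilde y,\tilde a)$ satisfy
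$$(a-\tilde a)\cdot(y-\tilde y)\ge\kappa|a-\tilde a|^2.$$
Thus $y\mapsto y-2\kappa a$ is nonexpansive. By Kirszbraun's theorem [3], it extends to a nonexpansive map $S:C\to C$.

Take a bounded projection $P:E\to C$ and put $B_1=(2\kappa)^{-1}P^*(I-S)P$. This mapping is monotone and Lipschitz, with $B_1z=0$ and $(B_1y_n)|_C=\hat a_n|_C$. In case (II), construct $B_2$ in the same way, and put $B_i=0$ for $i\ge3$. With $\Theta=\psi=0$, the resulting resolvents produce the same orbit as before. ∎

### 4.2. The residual of the anchored proximal point method

Take $N=1$, $x_1=u$ and $\alpha_n=1/(n+1)$, and put $y_n=Res_A^fx_n$. For $f=\frac12\|\cdot\|^2$ on a Hilbert space, Lieder's theorem [14] gives
$$\operatorname{dist}(0,Ay_n)\le\frac{2\|u-z\|}n\qquad(z\in A^{-1}(0)).$$
Without the anchor, the worst-case residual has order $1/\sqrt n$ [7]. For mappings that are nonexpansive in norm, suitable anchored iterations have residual $O(1/n)$ in every normed space; see [13] and the references there. The Bregman analogue of Lieder's bound is false.

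**Theorem 4.2.** *Suppose that $\ell_p$ is finitely representable in $E$ for some $p\neq2$, that $f$ satisfies (H), and that $\alpha_n=1/(n+1)$. There are $r,c>0$ with the following property. For every large $\nu$ there exist a maximal monotone operator $A$, a zero $z$ of $A$ and a point $u=x_1$ such that $\|u\|,\|z\|\le r$ and*
$$\operatorname{dist}(0,Ay_\nu)\ge c/\sqrt\nu.$$

*Proof.* Use the construction for case (I) of Theorem 3.1, in which now $\delta=1/\nu$. Let $k=\nu-\lceil4/\sqrt\delta\rceil$. For large $\nu$ we have $k\in I_\nu$ and $(\nu-k)\sqrt\delta\in[4,5]$. By (3.3), (3.4) and the bound $|\langle h_k,g_j\rangle|\le C\delta$,
$$\langle a_k,Y_\nu-Y_k\rangle=-\sqrt\delta\,s_ks_\nu\sin\big((\nu-k)\sqrt\delta\big)+O(\delta)\ge\rho^2\sqrt\delta/4.$$
By (3.9), we may choose $T$ so that also $\langle\hat a_k,y_\nu-y_k\rangle\ge\mu\rho^2\sqrt\delta/8$. For every $\xi\in Ay_\nu$, monotonicity now gives
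$$4R\|\xi\|\ge\langle\xi,y_\nu-y_k\rangle\ge\langle\hat a_k,y_\nu-y_k\rangle\ge\frac{\mu\rho^2}{8\sqrt\nu}.\qquad∎$$
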